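# Wavelet Density and Regression Estimation for Continuous Time Ergodic Processes: A Counterexample and a Short Proof of a Corrected Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Didi and Bouzebda (2022) state that the hard thresholding wavelet estimator of the density of a stationary ergodic process, observed on $[0,T]$, has mean integrated squared error $O((\ln T/T)^\theta)$ over an intersection of Besov and weak Besov spaces. We show that this statement is false. Under its hypotheses the error can tend to zero arbitrarily slowly, even for the uniform density and the Haar basis. We then give a short, self-contained proof of a corrected statement. For a bounded density in the same spaces, a process with conditional densities, and a basis satisfying a size condition and a growth condition, the error is at most $C(\ln T/T)^\theta+50D_T$ when the threshold constant is large enough. Here $D_T$ is the mean integrated squared error of the time-averaged conditional density. The proof needs no Burkholder–Rosenthal inequality and no maxiset theorem. The counterexample also applies to regression, and so does the method of proof when the noise has conditional mean zero and conditional variance one.

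**Keywords:** density estimation; regression estimation; ergodicity; wavelet thresholding; martingale differences; continuous time processes

**MSC:** 62G07; 62G08; 62G20; 60G10; 60G42

## 1. Introduction and Motivations

Thresholding empirical wavelet coefficients gives density estimators that adapt to unknown smoothness [1]. The functions that such estimators recover at a given rate were described in [2,3] by means of weak Besov spaces. Using the wavelet bases of Goh [4], Chesneau, Kachour and Maillot [5] carried this theory over to independent functional data. Ergodic functional data were considered in [6] for discrete time, and by Didi and Bouzebda [7] for continuous time.

The main result of [7], its Theorem 1, asserts that the rate $(\ln T/T)^\theta$ of the independent case survives under a purely qualitative ergodic assumption. Its proof follows the scheme of [5]. It bounds second and fourth moments of the coefficients by the Burkholder–Rosenthal inequality, adds a deviation bound, and then invokes the maxiset theorem of [3].

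Our aim is a simpler proof, but **the theorem cannot be proved at its stated strength, because it is false**. Each coefficient error is the sum of a martingale term and a drift. In Equations (48) and (57) of [7] the drift is only claimed to be $o(1)$, and in (54) and (58) it is omitted from bounds that require a rate. Theorem 3 below shows that the drift can exceed any prescribed rate while all the hypotheses hold.

We prove instead a risk bound that retains the drift (Theorem 1). It uses one condition on the basis that is not listed in [7], namely (E.3) below, which holds whenever the levels grow geometrically. The bound gives the rate of [7] when the ergodic assumption is made quantitative, and Proposition 1 shows that a projected form of this quantitative assumption is necessary. The proof uses one exponential moment and one deterministic inequality. Its main point is that the conditional variances need not be bounded: their excess, summed over all coefficients, is controlled by the same quantity as the drift.

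Several of the ingredients are known. Splitting a density estimator into a martingale and an average of conditional densities is done in [7], and earlier in [8]. Lemma 1 combines a Freedman-type supermartingale [9], in the elementary form used in [10], with Hoeffding's convexity argument for dependent sums [11]. Lemma 2 is a variant of a thresholding inequality of Delyon and Juditsky [12], followed by the usual weak Besov computation [2]. That the ergodic theorem has no general rate is classical [13]. Gannaz and Wintenberger [14] obtain near-minimax rates for thresholding under weak dependence, and show that these can fail when covariances decay slowly.

Section 2 fixes the basis and the function spaces. Sections 3 and 4 state the results for density and regression, together with the counterexample. Section 5 gives applications and Section 6 concludes. The proofs are in Section 7.

## 2. Multiresolution Analysis

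Let $S$ be a complete separable metric space with a $\sigma$-finite Borel measure $\nu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\nu)$. Let $H$ be a closed subspace with an orthonormal basis $\{e_j\}$, whose index set is partitioned into finite sets $\mathcal I_0,\mathcal J_0,\mathcal J_1,\dots$

The construction of [4], recalled in Section 2 of [7], produces an orthonormal basis
$$\{\phi_\ell:\ \ell\in\mathcal I_0\}\cup\{\psi_{k,\ell}:\ k\ge0,\ \ell\in\mathcal J_k\}$$
of $H$ in which each $\psi_{k,\ell}$ is a linear combination of the $e_j$, $j\in\mathcal J_k$. Our upper bounds apply to any basis of this form under the following two conditions. Conditions taken from [7] keep their labels.

**(E.2)** $\sup_{x\in S}\sum_{j\in\mathcal J_k}e_j(x)^2\le C_2|\mathcal J_k|$ for all $k\geq 0$.

**(E.3)** $\sum_{k\le n}|\mathcal J_k|\le C_3|\mathcal J_n|$ for all $n\geq 0$.

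Condition (E.1) of [7] will not be needed. Condition (E.3) is not listed in [7], although Equation (62) there already uses $|\mathcal J_k|\le C|\mathcal J_n|$ for $k\le n$.

The orthonormal families $(\psi_{k,\ell})_{\ell\in\mathcal J_k}$ and $(e_j)_{j\in\mathcal J_k}$ differ by an orthogonal matrix, so their sums of squares agree at each point. Writing $\lambda=(k,\ell)$ and $\Lambda_n=\{(k,\ell):k\le n,\ \ell\in\mathcal J_k\}$, we obtain
$$|\Lambda_n|\le C_3|\mathcal J_n|,\qquad \sup_{x\in S}\sum_{\lambda\in\Lambda_n}\psi_\lambda(x)^2\le C_2C_3|\mathcal J_n|. \tag{1}$$

### Besov Spaces

Fix $\theta\in(0,1)$. For $g\in H$, put $\alpha_\ell=\langle g,\phi_\ell\rangle$ and $\beta_\lambda=\langle g,\psi_\lambda\rangle$.

**Definition 1** (Besov space). We write $g\in\mathcal B^{\theta/2}_\infty(H)$ if
$$\sup_{n\ge0}\ |\mathcal J_n|^{\theta}\sum_{k\ge n}\sum_{\ell\in\mathcal J_k}\beta_{k,\ell}^2<\infty .$$

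**Definition 2** (Weak Besov space). We write $g\in\mathcal W^{2(1-\theta)}(H)$ if
$$\sup_{s>0}\ s^{2(1-\theta)}\,\#\{\lambda:|\beta_\lambda|\ge s\}<\infty .$$

The intersection of these two spaces is denoted by $\mathcal A^\theta$.

## 3. The Density Estimation

Let $(X_t,Y_t)_{t\ge0}$ be a jointly measurable process such that every $X_t$ takes values in $S$ and has the same density $f$ with respect to $\nu$. Let $\mathcal F_t=\sigma\{(X_s,Y_s):0\le s\le t\}$, with $\mathcal F_t$ trivial for $t<0$. Fix a lag $\delta>0$ and write
$$\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-\delta}].$$
Conditional expectations and conditional densities are taken in jointly measurable versions. Besides stationarity and ergodicity, the assumptions of [7] on the process are the following.

**(F.1)** $f\le C_f$.

**(C.0)** Given $\mathcal F_{t-\delta}$, the variable $X_t$ has a conditional density $f_t$ with respect to $\nu$.

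**(C.1)** For every $x\in S$, the quantity
$$\Delta_T(x)=\frac1T\int_0^Tf_t(x)\,dt-f(x)$$
tends to $0$ as $T\to\infty$, almost surely and in $L^2$.

We measure the speed of this convergence by
$$D_T=\mathbb E\|\Delta_T\|^2\in[0,\infty].$$

### Density Function Estimator

For $T\ge3$, put $\tau=\kappa\sqrt{\ln T/T}$. The estimator of [7] is
$$\widehat f_T=\sum_{\ell\in\mathcal I_0}\widehat\alpha_\ell\,\phi_\ell+\sum_{\lambda\in\Lambda_{m_T}}\widehat\beta_\lambda\mathbb 1_{\{|\widehat\beta_\lambda|\ge\tau\}}\,\psi_\lambda, \tag{2}$$
where
$$\widehat\alpha_\ell=\frac1T\int_0^T\phi_\ell(X_t)\,dt,\qquad \widehat\beta_\lambda=\frac1T\int_0^T\psi_\lambda(X_t)\,dt,\qquad \frac{T}{2\ln T}\le|\mathcal J_{m_T}|\le\frac T{\ln T}. \tag{3}$$
As in [7], such an integer $m_T$ is assumed to exist.

**Theorem 1.** *Assume (E.2), (E.3), (F.1) and (C.0), and let $f\in\mathcal A^\theta$. Put $A=\sqrt{C_2C_3}$ and let $\kappa\ge2(C_f/A+\delta A)$. There is a constant $C$ such that, for all $T\ge 3$,*
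$$\mathbb E\|\widehat f_T-f\|^2\le C\Big(\frac{\ln T}T\Big)^\theta+50\,D_T .$$
*In particular, the risk is $O((\ln T/T)^\theta)$ under the additional condition*

**(C.2)** $D_T=O((\ln T/T)^\theta)$.

**Comments on the hypotheses.** Theorem 1 requires neither stationarity nor ergodicity, and the conditional densities may be unbounded. Condition (C.2) is a quantitative form of (C.1). The next statement shows that a condition of this type is unavoidable for every process.

**Proposition 1.** *Assume (F.1) and (C.0), let $f\in H$, and suppose that $\mathbb E\|\widehat f_T-f\|^2=O((\ln T/T)^\theta)$. Then, for any nonrandom sets $\Gamma_T\subset\Lambda_{m_T}$ with $|\Gamma_T|\le(T/\ln T)^{1-\theta}$,*
$$\mathbb E\sum_{\lambda\in\Gamma_T}\langle\psi_\lambda,\Delta_T\rangle^2=O\big((\ln T/T)^\theta\big).$$

## 4. The Regression Estimation

Let $\rho$ be a measurable real function and suppose that
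$$\rho(Y_t)=m(X_t)+\epsilon_t,$$
where $\epsilon_t$ is standard normal and independent of $X_t$. The density $f$ is now known. We use the following conditions.

**(M.1)** $|m|\le C_m$.

**(M.2)** $f\ge c_f>0$.

**(M.3)** $\mathbb E[\epsilon_t\mid X_t,\mathcal F_{t-\delta}]=0$ and $\mathbb E[\epsilon_t^2\mid X_t,\mathcal F_{t-\delta}]=1$.

Condition (M.3) is implied by the identities (76) and (95) used in [7]. It does not follow from the independence of $\epsilon_t$ and $X_t$, so we state it as a hypothesis.

### Regression Function Estimator

The estimator $\widehat m_T$ is the right-hand side of (2), with (3) replaced by
$$\widehat\alpha_\ell=\frac1T\int_0^T\frac{\rho(Y_t)}{f(X_t)}\phi_\ell(X_t)\,dt,\quad \widehat\beta_\lambda=\frac1T\int_0^T\frac{\rho(Y_t)}{f(X_t)}\psi_\lambda(X_t)\,dt,\quad \frac{T}{2(\ln T)^2}\le|\mathcal J_{m_T}|\le\frac T{(\ln T)^2}. \tag{4}$$

**Theorem 2.** *Assume (E.2), (E.3), (C.0) and (M.1)–(M.3), and let $m\in\mathcal A^\theta$. If $\kappa$ is large enough, there is a constant $C$ such that, for all $T\ge3$,*
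$$\mathbb E\|\widehat m_T-m\|^2\le C\Big(\frac{(\ln T)^2}T\Big)^\theta+C\,D_T .$$

**Remark 1.** The second logarithm is forced by the cut-off in (4). In the Haar basis, let $m$ have $\lfloor2^{k(1-\theta)}\rfloor$ coefficients equal to $2^{-k/2}$ at each level $k\ge k_0$, and no other nonzero coefficients. For large $k_0$, the corresponding supports can be chosen pairwise disjoint. Then $|m|\le1$ and $m\in\mathcal A^\theta$, while the levels above $m_T$ alone contribute a squared error of order $2^{-\theta m_T}\asymp((\ln T)^2/T)^\theta$.

### Ergodicity Gives No Rate

**Theorem 3.** *Let $\delta>0$, and let $a(T)>0$ tend to $0$ as $T\to\infty$. Take $S=[0,1]$ with Lebesgue measure and the Haar basis, and let $\rho$ be the identity. There is a stationary ergodic process $(X_t,Y_t)$, with $f\equiv1$, $m\equiv1$ and uniformly bounded conditional densities, which satisfies all the hypotheses of Theorems 1 and 2 of [7] for every $\theta\in(0,1)$, as well as (E.3) and (M.3), and for which*
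$$\frac{\mathbb E\|\widehat f_T-f\|^2}{a(T)}\to\infty\quad\text{and}\quad\frac{\mathbb E\|\widehat m_T-m\|^2}{a(T)}\to\infty\qquad\text{for every }\kappa>0 .$$

The choice $a(T)=1/\ln T$ contradicts both theorems of [7], for all $\theta$ and $\kappa$ at once.

## 5. Applications

In this section the assumptions of Theorem 1 are in force, apart from (C.2).

### 5.1. Independent and Finitely Dependent Data

If $X_t$ is independent of $\mathcal F_{t-\delta}$, then $f_t=f$ and $D_T=0$. An independent sample $Z_1,\dots,Z_n$ with density $f$ is covered by taking $X_t=Z_{\lfloor t\rfloor+1}$, $\delta=1$ and $T=n$. For bases satisfying (E.3), Section 7 therefore also gives an elementary proof of the density result of [5].

### 5.2. Long-Range Dependence

Suppose that $\mathbb E\langle f_s-f,f_t-f\rangle\le C(1+|t-s|)^{-\theta}$ for all $s,t\geq 0$. Integrating over $[0,T]^2$ gives $D_T=O(T^{-\theta})$. Hence the rate $(\ln T/T)^\theta$ holds, although these covariances need not be integrable.

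### 5.3. Consistency under (C.1)

Suppose that (C.1) holds and that $f$ and all the $f_t$ are bounded by a constant $L$. Then $|\Delta_T|\le L$ and $\int\Delta_T\,d\nu=0$, so $\|\Delta_T\|^2\le2L\int(\Delta_T)_-\,d\nu$. Since $(\Delta_T)_-\le f$, dominated convergence gives $D_T\to0$. The risk of $\widehat f_T$ therefore tends to zero. By Theorem 3, no rate can be added to this conclusion.

## 6. Concluding Remarks

Under the conditions of Theorem 1, dependence affects the risk bound only through the lag $\delta$ and the term $D_T$. Ergodicity places no restriction on how slowly $D_T$ decays, so its size has to be checked for each model. Two questions are left open here: whether (E.3) can be weakened without changing the bound, and what the exact condition is between the sufficient condition (C.2) and the necessary condition of Proposition 1.

## 7. Proofs

Throughout, $C$ denotes a constant that does not depend on $T$ or $\lambda$. For a jointly measurable adapted process $V$ with $\int_0^T\mathbb EV_t^2\,dt<\infty$, put
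$$M(V)=\frac1T\int_0^T(V_t-\mathbb E_tV_t)\,dt,\qquad Q(V)=\frac1T\int_0^T\mathbb E_t[V_t^2]\,dt .$$

**Lemma 1.**

*(i) We have $\mathbb E\,M(V)^2\le(2\delta/T)\,\mathbb E\,Q(V)$.*

*(ii) If $u>0$ is a constant such that $u|V_t|\le1$ for all $t$, then there is a random variable $r\ge0$ with*
$$|M(V)|\le uQ(V)+\frac{\delta\ln T}{uT}+r,\qquad \mathbb E\,r^2\le\frac{2\delta^2}{u^2T^3}.$$

**Proof.** (i) The variables $V_t-\mathbb E_tV_t$ have second moments at most $\mathbb EV_t^2$, and they are orthogonal at times more than $\delta$ apart. Expand the square and use $ab\le(a^2+b^2)/2$ for the remaining pairs of times.

(ii) Put $Z_t=u(V_t-\mathbb E_tV_t)-u^2\mathbb E_t[V_t^2]$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_te^{uV_t}\le1+u\mathbb E_tV_t+u^2\mathbb E_t[V_t^2]\le \exp\big(u\mathbb E_tV_t+u^2\mathbb E_t[V_t^2]\big),$$
that is, $\mathbb E_te^{Z_t}\le1$. Successive conditioning gives, for each $s\in[0,\delta)$,
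$$\mathbb E\exp\Big(\sum_{j\ge0:\ s+j\delta\le T}Z_{s+j\delta}\Big)\le1 .$$
The average of the exponent over $s\in[0,\delta)$ is $\delta^{-1}\int_0^TZ_t\,dt=(uT/\delta)(M(V)-uQ(V))$. By Jensen's inequality, the exponential of this average also has expectation at most $1$. The same holds for $-V$, so
$$\zeta=\frac{uT}{\delta}\big(|M(V)|-uQ(V)\big)\quad\text{satisfies}\quad\mathbb Ee^\zeta\le2 .$$
Take $r=\frac\delta{uT}(\zeta-\ln T)_+$. Since $z_+^2\le e^z$, we have $\mathbb E(\zeta-\ln T)_+^2\le2/T$. $\square$

**Lemma 2.** *Let $g\in\mathcal A^\theta$ have coefficients $\alpha_\ell,\beta_\lambda$. Let $\widehat g$ be the right-hand side of (2), formed with any numbers $\widehat\alpha_\ell,\widehat\beta_\lambda$ such that*
$$|\widehat\beta_\lambda-\beta_\lambda|\le\tau/2+R_\lambda,\qquad R_\lambda\ge0,\quad\lambda\in\Lambda_{m_T}.$$
*Then, with $C$ depending only on $\theta$ and the suprema in Definitions 1 and 2,*
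$$\|\widehat g-g\|^2\le C\big(\tau^{2\theta}+|\mathcal J_{m_T}|^{-\theta}\big)+\sum_{\ell\in\mathcal I_0}(\widehat\alpha_\ell-\alpha_\ell)^2+8\sum_{\lambda\in\Lambda_{m_T}}R_\lambda^2 .$$

**Proof.** Fix $\lambda\in\Lambda_{m_T}$, drop the index, and put $\mu=\min(|\beta|,\tau)$.

If $|\widehat\beta|<\tau$, the error in this coordinate is $|\beta|\le\frac32\tau+R$, and hence is at most $\frac32\mu+R$.

If $|\widehat\beta|\ge\tau$, then $\tau/2\le|\beta|+R$, so $\tau/2\le\mu+R$. The error is then at most $\tau/2+R\le\mu+2R$.

In both cases the squared error is at most $8\mu^2+8R^2$. By Definition 2,
$$\sum_\lambda\min(|\beta_\lambda|,\tau)^2=\int_0^\tau2s\,\#\{\lambda:|\beta_\lambda|\ge s\}\,ds\le C\int_0^\tau s^{2\theta-1}ds\le C\tau^{2\theta}.$$
By Definition 1, the levels above $m_T$ contribute at most $C|\mathcal J_{m_T}|^{-\theta}$. Parseval's identity completes the proof. $\square$

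**Proof of Theorem 1.** We may assume that $D_T<\infty$. Write $\Lambda=\Lambda_{m_T}$ and $u=A^{-1}\sqrt{\ln T/T}$. By (1) and (3),
$$u^2\sum_{\lambda\in\Lambda}\psi_\lambda(x)^2\le1\quad\text{for all }x\in S. \tag{5}$$
Since $\|\psi_\lambda\|=1$, the Cauchy–Schwarz inequality and (5) give
$$\sum_{\lambda\in\Lambda}u^2\langle\psi_\lambda^2,|\Delta_T|\rangle^2\le\int_S u^2\sum_{\lambda\in\Lambda}\psi_\lambda^2\,\Delta_T^2\,d\nu\le\|\Delta_T\|^2 . \tag{6}$$

Fix $\lambda\in\Lambda$ and let $V_t=\psi_\lambda(X_t)$. By (C.0) and (F.1),
$$\widehat\beta_\lambda-\beta_\lambda=M(V)+\langle\psi_\lambda,\Delta_T\rangle,\qquad Q(V)=\langle\psi_\lambda^2,f+\Delta_T\rangle\le C_f+\langle\psi_\lambda^2,|\Delta_T|\rangle . \tag{7}$$
We have $u|V_t|\le1$ by (5), and the choice of $\kappa$ gives
$$uC_f+\frac{\delta\ln T}{uT}=\Big(\frac{C_f}A+\delta A\Big)\sqrt{\frac{\ln T}T}\le\frac\tau2 .$$
Lemma 1(ii) therefore yields $|\widehat\beta_\lambda-\beta_\lambda|\le\tau/2+R_\lambda$, where
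$$R_\lambda=|\langle\psi_\lambda,\Delta_T\rangle|+u\langle\psi_\lambda^2,|\Delta_T|\rangle+r_\lambda,\qquad\mathbb E\,r_\lambda^2\le C/T^2 .$$
We sum the squares of the three terms using Bessel's inequality, (6), and $|\Lambda|\le C_3T$, respectively:
$$\mathbb E\sum_{\lambda\in\Lambda}R_\lambda^2\le6D_T+C/T .$$

The first identity in (7) also holds for $\phi_\ell$, and $\mathbb E\,\phi_\ell(X_t)^2\le C_f$. Lemma 1(i) and Bessel's inequality give
$$\mathbb E\sum_{\ell\in\mathcal I_0}(\widehat\alpha_\ell-\alpha_\ell)^2\le2D_T+C/T .$$
Insert the last two bounds into Lemma 2. Each of $\tau^{2\theta}$, $|\mathcal J_{m_T}|^{-\theta}$ and $1/T$ is at most $C(\ln T/T)^\theta$, and the coefficient of $D_T$ is $8\cdot6+2=50$. $\square$

**Proof of Proposition 1.** With $V_t=\psi_\lambda(X_t)$, the first identity in (7) can be written as
$$\langle\psi_\lambda,\Delta_T\rangle=\big(\widehat\beta_\lambda\mathbb 1_{\{|\widehat\beta_\lambda|\ge\tau\}}-\beta_\lambda\big)+\widehat\beta_\lambda\mathbb 1_{\{|\widehat\beta_\lambda|<\tau\}}-M(V).$$
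By Bessel's inequality and Lemma 1(i),
$$\mathbb E\sum_{\lambda\in\Gamma_T}\langle\psi_\lambda,\Delta_T\rangle^2\le3\,\mathbb E\|\widehat f_T-f\|^2+3|\Gamma_T|\Big(\tau^2+\frac{2\delta C_f}T\Big),$$
and both terms are $O((\ln T/T)^\theta)$. $\square$

**Proof of Theorem 2.** Again assume that $D_T<\infty$ and write $\Lambda=\Lambda_{m_T}$. In this proof $\alpha_\ell,\beta_\lambda$ are the coefficients of $m$, and
$$K=(C_m^2+1)\max(c_f^{-1},c_f^{-2}),\qquad A=\sqrt{C_2C_3}\,\max\Big(1,\frac{C_m+2}{c_f}\Big),\qquad u=\frac1A\sqrt{\frac{\ln T}T}.$$
Let $\kappa\ge2(K/A+\delta A)$. By (1) and (4), inequalities (5) and (6) remain true.

Fix $\lambda\in\Lambda$ and let $V_t=\rho(Y_t)\psi_\lambda(X_t)/f(X_t)$. By (C.0) and (M.1)–(M.3),
$$\widehat\beta_\lambda-\beta_\lambda=M(V)+\langle\psi_\lambda,m\Delta_T/f\rangle,\qquad Q(V)=\int_S\psi_\lambda^2\,\frac{m^2+1}{f^2}\,(f+\Delta_T)\,d\nu\le K+K\langle\psi_\lambda^2,|\Delta_T|\rangle .$$

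Write $V=V'+V''$ with $V'_t=V_t\mathbb 1_{\{|\epsilon_t|\le2\sqrt{\ln T}\}}$. Since $|\psi_\lambda|\le\sqrt{C_2C_3T}/\ln T$, we have $u|V'_t|\le1$. Also $Q(V')\le Q(V)$. For the other part, use the independence of $\epsilon_t$ and $X_t$, the Cauchy–Schwarz inequality, and $\mathbb P(|\epsilon_t|>2\sqrt{\ln T})\le2T^{-2}$:
$$\mathbb E(V_t'')^2\le c_f^{-1}\,\mathbb E\big[(C_m+|\epsilon_t|)^2\mathbb 1_{\{|\epsilon_t|>2\sqrt{\ln T}\}}\big]\le C/T .$$

Apply Lemma 1(ii) to $V'$ and Lemma 1(i) to $V''$. This gives $|\widehat\beta_\lambda-\beta_\lambda|\le\tau/2+R_\lambda$, where
$$R_\lambda=|\langle\psi_\lambda,m\Delta_T/f\rangle|+Ku\langle\psi_\lambda^2,|\Delta_T|\rangle+r_\lambda+|M(V'')|,\qquad\mathbb E\,r_\lambda^2+\mathbb E\,M(V'')^2\le C/T^2 .$$
Bessel's inequality, the bound $|m/f|\le C_m/c_f$, and (6) yield $\mathbb E\sum_{\lambda\in\Lambda}R_\lambda^2\le C(D_T+1/T)$.

With $\phi_\ell$ in place of $\psi_\lambda$, the same decomposition holds and $\mathbb EV_t^2\le K$. Lemma 1(i) and Bessel's inequality then give $\mathbb E\sum_\ell(\widehat\alpha_\ell-\alpha_\ell)^2\le C(D_T+1/T)$. The result follows from Lemma 2, since now $|\mathcal J_{m_T}|^{-\theta}\le(2(\ln T)^2/T)^\theta$. $\square$

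**Proof of Theorem 3.** The process moves quickly within each half of $[0,1]$, which gives it bounded conditional densities. The choice of the half has very long memory.

*The basis.* Let $\mathcal I_0$ index the constant function and let $\mathcal J_k$ index the $2^k$ right-continuous Haar functions of level $k$. In the notation of Section 2 of [7], take $\zeta_{k,\ell}=\eta_{k,\ell}=\ell2^{-k}$ for $0\le\ell<2^k$. Then $A_k^*A_k=2^k\mathrm{Id}$ and $B_k=2^{k/2}\mathrm{Id}$. Thus (A.1) and (E.1) of [7] hold, and the construction returns the Haar basis. Conditions (E.2) and (E.3) hold with $C_2=1$ and $C_3=2$. The constant function has $\beta_\lambda=0$ for all $\lambda$, so it lies in every $\mathcal A^\theta$.

*The process.* Put $b(T)=a(T)+T^{-1/2}$. Choose $1\le t_1<t_2<\cdots\to\infty$ such that $b(T)\le4^{-j}$ for $T\ge t_j$, and let
$$\gamma(t)=\sum_{j\ge1}2^{-j}e^{-|t|/t_j}.$$
This mixture of Ornstein–Uhlenbeck correlation functions is Lipschitz and decreases to $0$ on $[0,\infty)$. For $t_j\le T\le t_{j+1}$ we have $\gamma(T)\ge2^{-j-1}/e$. Hence
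$$\gamma(T)/b(T)\to\infty. \tag{8}$$

Take three independent stationary processes:

- a continuous centered Gaussian process $G$ with covariance $\gamma$;
- a Brownian motion $U$ on the circle $[0,1)$, with $U_0$ uniform;
- the process $\epsilon_t=\delta^{-1/2}(W_{t+\delta}-W_t)$, where $W$ is a standard Brownian motion.

Define
$$\xi_t=\mathbb 1_{\{G_t>0\}},\qquad X_t=\frac{\xi_t+U_t}2,\qquad Y_t=1+\epsilon_t .$$
Then $f\equiv1$ and $m\equiv1$, so (F.1), (M.1) and (M.2) hold. Condition (M.3) holds because $\epsilon_t$ is independent of $\sigma(X_t)\vee\mathcal F_{t-\delta}$.

We use two classical facts about mixing in the sense of ergodic theory [15]. A stationary Gaussian process whose covariance is continuous and tends to $0$ is mixing, and a finite product of mixing flows is mixing. The process $U$ is mixing because its transition density tends uniformly to $1$. Hence $(G,U,\epsilon)$ is mixing, and its factor $(X,Y)$ is stationary and ergodic.

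*Conditions (C.0) and (C.1).* The following argument works for any positive lag. Let $p$ be the bounded, $1$-periodic density of an increment of $U$ over time $\delta$. For $x\in[0,1]$, put $i(x)=\mathbb 1_{\{x\ge1/2\}}$ and
$$q_t(x)=2\,\mathbb 1_{\{\xi_t=i(x)\}}\,p(2x-U_{t-\delta})\quad(t\ge\delta),\qquad q_t(x)=1\quad(t<\delta).$$
For $t\ge\delta$, the function $q_t$ is the conditional density of $X_t$ given $G$, $\epsilon$ and $(U_s)_{s\le t-\delta}$. These generate a $\sigma$-field containing $\mathcal F_{t-\delta}$. So (C.0) holds, with the uniformly bounded densities $f_t(x)=\mathbb E_tq_t(x)$.

The process $q(x)$ is adapted, since $\xi_t$ and $U_t$ are functions of $X_t$. We can thus write
$$\Delta_T(x)=\Big(\frac1T\int_0^Tq_t(x)\,dt-1\Big)-M(q(x)).$$
The first term tends to $0$ almost surely by Birkhoff's theorem, because $\mathbb Eq_t(x)=1$. By Lemma 1(i), the second term has second moment $O(1/T)$, so it tends to $0$ almost surely along $T=n^2$. Its integrand is bounded, so it changes by $O(1/n)$ between $n^2$ and $(n+1)^2$. Thus $\Delta_T(x)\to0$ almost surely. Bounded convergence gives convergence in $L^2$, and also $D_T\to0$.

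*The lower bound.* Consider the wavelet $\psi=\mathbb 1_{[0,1/2)}-\mathbb 1_{[1/2,1]}$, whose true coefficient is $0$. Its empirical coefficient in the density problem is
$$\widehat\beta=-\frac1T\int_0^T\operatorname{sign}G_t\,dt .$$
For $s,t\in[0,T]$, Sheppard's formula for a Gaussian pair gives
$$\mathbb E[\operatorname{sign}G_s\operatorname{sign}G_t]=\frac2\pi\arcsin\gamma(t-s)\ge\frac2\pi\gamma(T).$$
Consequently,
$$\mathbb E\|\widehat f_T-f\|^2\ge\mathbb E\big[\widehat\beta^2\mathbb 1_{\{|\widehat\beta|\ge\tau\}}\big]\ge\mathbb E\widehat\beta^2-\tau^2\ge\frac2\pi\gamma(T)-\kappa^2\frac{\ln T}T .$$

In the regression problem the empirical coefficient is $\widehat\beta+T^{-1}\int_0^T\epsilon_t\psi(X_t)\,dt$. The added term is centered given the process $X$, so the second moment is at least $\mathbb E\widehat\beta^2$ and the same lower bound holds. Since $\ln T/T=o(b(T))$ and $a\le b$, both claims follow from (8). $\square$

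## References

1. Donoho, D.L.; Johnstone, I.M.; Kerkyacharian, G.; Picard, D. Density estimation by wavelet thresholding. *Ann. Statist.* **1996**, *24*, 508–539.
2. Cohen, A.; DeVore, R.; Kerkyacharian, G.; Picard, D. Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.* **2001**, *11*, 167–191.
3. Kerkyacharian, G.; Picard, D. Thresholding algorithms, maxisets and well-concentrated bases. *Test* **2000**, *9*, 283–344.
4. Goh, S.S. Wavelet bases for Hilbert spaces of functions. *Complex Var. Elliptic Equ.* **2007**, *52*, 245–260.
5. Chesneau, C.; Kachour, M.; Maillot, B. Nonparametric estimation for functional data by wavelet thresholding. *REVSTAT* **2013**, *11*, 211–230.
6. Didi, S.; Al Harby, A.; Bouzebda, S. Wavelet density and regression estimators for functional stationary and ergodic data: Discrete time. *Mathematics* **2022**, *10*, 3433.
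7. Didi, S.; Bouzebda, S. Wavelet density and regression estimators for continuous time functional stationary and ergodic processes. *Mathematics* **2022**, *10*, 4356.
8. Wu, W.B.; Mielniczuk, J. Kernel density estimation for linear processes. *Ann. Statist.* **2002**, *30*, 1441–1459.
9. Freedman, D.A. On tail probabilities for martingales. *Ann. Probab.* **1975**, *3*, 100–118.
10. Beygelzimer, A.; Langford, J.; Li, L.; Reyzin, L.; Schapire, R.E. Contextual bandit algorithms with supervised learning guarantees. In *Proceedings of AISTATS*, 2011; pp. 19–26.
11. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **1963**, *58*, 13–30.
12. Delyon, B.; Juditsky, A. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **1996**, *3*, 215–228.
13. Krengel, U. On the speed of convergence in the ergodic theorem. *Monatsh. Math.* **1978**, *86*, 3–6.
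14. Gannaz, I.; Wintenberger, O. Adaptive density estimation under weak dependence. *ESAIM Probab. Stat.* **2010**, *14*, 151–172.
15. Cornfeld, I.P.; Fomin, S.V.; Sinai, Ya.G. *Ergodic Theory*; Springer: New York, NY, USA, 1982.
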